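\documentclass[twocolumn,aps,pre,amsmath,amssymb]{revtex4-2}

\newcommand{\Wf}{\mathbf{W}}
\newcommand{\pif}{\boldsymbol{\pi}}
\newcommand{\prob}{\mathsf{prob}}

\begin{document}

\title{Solving the Stochastic Minority Game by Cutting a Deck of Cards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Minority Game of Reents, Metzler and Kinzel, in which
winners keep their side and each loser switches with probability $p$.
For $N$ players and $p=2x/N$ with fixed $x>0$, we give a short proof of
their formula for the stationary state as $N\to\infty$, and of their
result that the loss $\sigma^2$ tends to $1+4x+\frac43x^2$. One round of
the limiting game acts on a random interval as a cut acts on a deck of
cards, so the stationary state can be read off without calculation.
For fixed $0<p<1$, a comparison with independent players proves their
second formula for $\sigma^2$ up to an error exponentially small in $N$.
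\end{abstract}

\maketitle

\section{Introduction}

When many agents compete for a limited resource, a choice pays off only
if few others make it. Arthur \cite{Arthur} asked how agents can
coordinate in such a situation without communicating. The Minority Game
\cite{Challet} reduces the question to the following rules:
\begin{itemize}
\item In each round $t$, each of $N$ players ($N$ odd) picks a side
$\sigma_i(t)=\pm1$.
\item The smaller group wins and the larger one loses.
\item The loss $\sigma^2$ of the population is the long-time average of
$(\sum_i\sigma_i(t))^2$. It equals $N$ if everybody tosses a coin.
\end{itemize}

Reents, Metzler and Kinzel \cite{RMK} proposed a strategy for which
$\sigma^2$ stays bounded as $N$ grows. Their main result is the
stationary state and the loss in the limit $N\to\infty$,
Eqs.~(\ref{gamma})--(\ref{loss}) below. They pass from the moments to
the characteristic function, invert a Fourier transform, and refer to a
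diploma thesis of Horn for the proof that the outcome is stationary.

Their limiting process is an oscillating random walk \cite{Kemperman},
and the form (\ref{tail}) of its stationary state is known in that
context. It appears for reflected walks in Ref.~\cite{Feller}.
Borovkov \cite{Borovkov} treated oscillating walks by characteristic
functions (see the account in Ref.~\cite{Vysotsky}). The shortest proofs
we know take the formula as given and verify it, by rearranging a double
sum \cite{Bremont}, by integrating tails \cite{Vo}, or by evaluating two
convolutions \cite{Vysotsky}.

Vysotsky's proof is the closest to ours: the two terms of his Eq.~(8)
correspond to the two packets in (\ref{cut}). The fact that a walk with
two \emph{fixed} step sizes permutes an interval is also known, and is
used for other purposes in Refs.~\cite{Vo,Vysotsky}. Our observation is
that averaging this permutation over the step sizes is already the whole
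proof of stationarity. The earlier verifications are short, so only a
few lines are saved over them. The simplification is that no formula
has to be guessed and no convolution has to be evaluated.

We also prove that the stationary states and losses of the finite games
converge to those of the limiting process. In Ref.~\cite{RMK} this step
is supported by numerical evidence.

\section{The Model}

Let $0<p<1$. The strategy of Ref.~\cite{RMK} has two rules:
\begin{itemize}
\item Winners keep their side.
\item Losers switch sides independently, each with probability $p$.
\end{itemize}
The half-integer $K(t)=\frac12\sum_i\sigma_i(t)$ is then a Markov chain.
In state $\ell$ there are $N/2+|\ell|$ losers, and
\begin{equation}\label{step}
\ell\ \to\ \ell-\mathrm{sign}(\ell)\,B ,
\end{equation}
where $B$ is binomial with parameters $N/2+|\ell|$ and $p$. We write
$W^N_{k\ell}$ for the probability of the step $\ell\to k$. A stationary
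state of a transition matrix $\Wf$ is a probability vector $\pif$ with
$\Wf\pif=\pif$.

A finite or infinite transition matrix with a strictly positive row has
at most one stationary state. We recall the standard argument. The
difference $d$ of two distinct stationary states has entries of both
signs. Hence the inequality $|d_k|\le\sum_\ell W_{k\ell}|d_\ell|$, valid
for all $k$, is strict in the positive row. Summing over $k$ gives
$\sum_k|d_k|<\sum_\ell|d_\ell|$, which is absurd.

The step (\ref{step}) can lead from any state to $\frac12$, so this row
is positive. The finite chain therefore has exactly one stationary state
$\pif^N$, which we extend by zero to all half-integers. Uniqueness gives
$\pi^N_{-k}=\pi^N_k$, and by the ergodic theorem for finite chains the
loss is
\[
\sigma^2=\sum_k(2k)^2\,\pi^N_k .
\]

\section{Solution for small probabilities}

Fix $x>0$ and let $p=2x/N$ with $N>2x$. For fixed $\ell$, the step size
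$B$ converges in law to a Poisson variable of mean $x$ as $N\to\infty$.
Thus $W^N_{k\ell}\to W^P_{k\ell}$, where $\Wf^P$ describes the step
(\ref{step}) with Poisson $B$, on all half-integers. Its row $\frac12$
is positive, so it has at most one stationary state. We first find this
state $\pif^s$, then its moments, and finally show that $\pif^N$
converges to it together with all moments.

\emph{The stationary state.}
Take independent Poisson variables $X$ and $Y$ of mean $x$ and put
\[
F(\ell)=\begin{cases}\ell-Y&\text{for }\ell>0,\\
\ell+X&\text{for }\ell<0,\end{cases}
\]
so that $\prob(F(\ell)=k)=W^P_{k\ell}$. Let $D$ be the set of
half-integers in the interval $(-Y,X)$, viewed as a deck of $X+Y$ cards.
The map $F$ cuts the deck at $0$ and exchanges the two packets, either
of which may be empty:
\begin{equation}\label{cut}
\begin{aligned}
(0,X)&\ \to\ (-Y,\,X-Y),\\
(-Y,0)&\ \to\ (X-Y,\,X).
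\end{aligned}
\end{equation}
So $F$ permutes $D$, and therefore
\[
\prob(k\in D)=\sum_\ell\prob\bigl(\ell\in D\text{ and }F(\ell)=k\bigr).
\]
The two events on the right are independent: for $\ell>0$ the first
involves only $X$ and the second only $Y$, and for $\ell<0$ it is the
other way round. Hence
\begin{equation}\label{inv}
\prob(k\in D)=\sum_\ell W^P_{k\ell}\;\prob(\ell\in D).
\end{equation}
This is the equation for a stationary state. To normalize, we divide by
the mean number of cards, $2x$:
\begin{equation}\label{tail}
\pi^s_k=\frac{\prob(k\in D)}{2x}=\frac{\prob(X>|k|)}{2x}\,.
\end{equation}

\emph{The loss.}
Put $j=|k|-\frac12$. The numerator in (\ref{tail}) is the probability
that the $(j+1)$th point of a Poisson process of unit rate arrives
before time $x$. That arrival time has density $e^{-u}u^j/j!$, so
\begin{equation}\label{gamma}
\pi^s_k=\frac1{2x}\int_0^x e^{-u}\frac{u^j}{j!}\,du
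=\frac{\gamma(|k|+\frac12,\,x)}{2x\,(|k|-\frac12)!}\,,
\end{equation}
where $\gamma$ is the lower incomplete gamma function. This is Eq.~(10)
of Ref.~\cite{RMK}, and expanding $e^{-u}$ gives the series in their
Eq.~(9).

By (\ref{gamma}), $j$ is a Poisson variable whose mean $u$ is uniform on
$[0,x]$. The $m$th factorial moment of a Poisson variable of mean $u$ is
$u^m$, so for all $m\ge1$
\begin{equation}\label{moments}
\bigl\langle j(j-1)\cdots(j-m+1)\bigr\rangle=\frac{x^m}{m+1}\,.
\end{equation}
Since $(2k)^2=1+8j+4j(j-1)$, we obtain
\begin{equation}\label{loss}
\sum_k(2k)^2\,\pi^s_k=1+4x+\frac43\,x^2 .
\end{equation}

\emph{The limit $N\to\infty$.}
Let $k>0$ and $n=k+\frac12$. In the stationary state of the finite game,
leaving the set $\{K\ge k\}$ is as likely as entering it. The chain
leaves whenever $K=k$ and some loser switches. This has probability at
least $\pi^N_k(1-e^{-x})$, because $(1-p)^{N/2}\le e^{-x}$. It can enter
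only from a negative state, and then at least $n$ players must switch.
This has probability at most $\binom Nn p^n\le(2x)^n/n!$. Therefore
\begin{equation}\label{bound}
\pi^N_{\pm k}\le\frac{(2x)^n}{(1-e^{-x})\,n!}\,.
\end{equation}
The right side does not depend on $N$ and is summable against every
power of $k$. In particular, $\sigma^2$ is bounded uniformly in $N$.

Any sequence of values $N\to\infty$ has a subsequence along which every
component of $\pif^N$ converges. By (\ref{bound}) and dominated
convergence, the equations $\Wf^N\pif^N=\pif^N$ and $\sum_k\pi^N_k=1$
pass to the limit. The limit is thus a stationary state of $\Wf^P$, and
must be $\pif^s$. Hence $\pi^N_k\to\pi^s_k$ for all $k$, and by
(\ref{bound}) again all moments converge. In particular,
\begin{equation}\label{main}
\lim_{N\to\infty}\sigma^2=1+4x+\frac43\,x^2
\end{equation}
for every fixed $x>0$. This completes the proof of the main result.

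\section{Solution for large probabilities}

For fixed $0<p<1$, Ref.~\cite{RMK} approximates the transition matrix by
a Gaussian kernel and makes an ansatz with two Gaussian peaks. The
results of that calculation can be proved by comparing the game with
independent players. Nothing in the previous section depends on this.

Let $L=N/2+|K|$ be the number of losers. Take independent coins
$\xi_i\in\{0,1\}$ of mean $1-p$, where $\xi_i=1$ means that the $i$th
loser stays. For $0\le n\le N$ put
\[
G(n)=N-\sum_{i=1}^n\xi_i\,,\qquad h(n)=\max(n,N-n).
\]
After one round the previously winning side holds $G(L)$ players, so the
game is described by $L\to h(G(L))$.

If $h$ is omitted, the stationary state is binomial. Indeed, let $Z$ be
independent of the coins and binomial with parameters $N$ and
\[
r=\frac1{2-p}=\frac12+\kappa_0\,,\qquad \kappa_0=\frac{p}{2(2-p)}\,.
\]
Then $G(Z)$ is binomial with parameters $N$ and $1-(1-p)r=r$, just like
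$Z$. Moreover, $h$ changes $Z$ only if $Z<N/2$, and then by at most $N$.
Hoeffding's inequality \cite{Hoeffding} states that
$\prob(Z\le N(r-a))\le e^{-2Na^2}$ for $a>0$. So $h(Z)\ne Z$ has
probability at most $\varepsilon=e^{-2N\kappa_0^2}$.

We now use the usual coupling of contracting random maps
\cite{Diaconis}. Start $L$ and $Z$ in their stationary laws and update
them by $L\to h(G(L))$ and $Z\to G(Z)$, with fresh coins in each round
that are shared by both. We have
\[
\langle|G(n)-G(n')|\rangle=(1-p)\,|n-n'| ,
\]
and $h$ does not increase distances. Thus
$\delta(t)=\langle|L(t)-Z(t)|\rangle$ obeys
\[
\delta(t+1)\le(1-p)\,\delta(t)+N\varepsilon ,
\]
which gives $\limsup_{t\to\infty}\delta(t)\le N\varepsilon/p$. The laws
of $L(t)$ and $Z(t)$ do not depend on $t$. Hence every function $f$ on
$[0,N]$ with Lipschitz constant $c$ satisfies
\begin{equation}\label{compare}
\bigl|\langle f(L)\rangle-\langle f(Z)\rangle\bigr|\le cN\varepsilon/p .
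\end{equation}

Choose $f(n)=(2n-N)^2$ and $c=4N$. Then $\langle f(L)\rangle=\sigma^2$
and $\langle f(Z)\rangle=N^2(2r-1)^2+4Nr(1-r)$, so
\begin{equation}\label{large}
\left|\sigma^2-\frac{N\bigl(Np^2+4(1-p)\bigr)}{(2-p)^2}\right|
\le\frac{4N^2}{p}\,e^{-2N\kappa_0^2}
\end{equation}
for all odd $N$ and all $0<p<1$. This is Eq.~(16) of Ref.~\cite{RMK},
with an error that is exponentially small in $N$ at fixed $p$.

Next apply (\ref{compare}) to bounded Lipschitz functions of
$(n-Nr)/\sqrt N$. By the central limit theorem for $Z$, the variable
$(|K|-N\kappa_0)/\sqrt N$ converges in law, at fixed $p$, to a centered
Gaussian of variance $(1-p)/(2-p)^2$. Since $\pif^N$ is symmetric, this
gives the two Gaussian peaks of $K/N$ at $\pm\kappa_0$, with the width
found in Ref.~\cite{RMK}.

\section{Concluding remarks}

The Poisson law played no part in the proof of (\ref{inv}). The same
lines apply to any independent step sizes $X$ and $Y$ in the
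non-negative integers, with equal or different laws. They therefore also
prove the invariance formula of Refs.~\cite{Bremont,Vo} for integer
walks whose steps point towards the origin.

In summary, each regime is governed by a simple invariant object. For
$p=2x/N$ it is a random deck of $2x$ cards on average, which a round of
the limiting game merely cuts, and the loss stays bounded. For fixed $p$
it is a population of independent players with a common bias, and the
loss grows like $N^2$.

\end{document}
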